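# Coupon thresholds for identification of homophily and preferential recruitment in respondent-driven sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crawford, Aronow, Zeng and Li showed that respondent-driven sampling (RDS) generally yields only bounds on homophily and preferential recruitment. They suggested that a model for recruitment might yield point identification. We determine how far a standard model goes. Subjects take turns, and each either declines to recruit or draws up to $c\ge2$ neighbors without replacement, giving weight $\theta$ to those who share their trait. Each has at most $d$ neighbors besides their recruiter. Even if $\theta\ne1$ is known, preferential recruitment cannot be estimated consistently over all such networks once $d\ge 2c$. This bound is exact for $c\ge48$ and all but finitely many $\theta$: root-$n$ estimation is then possible whenever $d\le2c-1$. With three coupons, the largest admissible $d$ is four, again for all but finitely many $\theta$. On regular trees with independent neighborhood compositions, we find the exact threshold for both parameters at every known $\theta\ne1$; generically it is $d=c(c+1)/2$. Finally, suppose $\theta$ is unknown but bounded away from zero and infinity, $d\ge2c$, and there are $n\ge8d$ recruitments. Then preferential recruitment can be estimated uniformly consistently if and only if $c\to\infty$ and $n/(d/c)^4\to\infty$.

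**Keywords:** biased urn, hidden population, link-tracing, minimax lower bound, partial identification, zero estimate

## 1 Introduction

In respondent-driven sampling, members of a hidden population use coupons to bring their acquaintances into a study (Heckathorn, 1997). Recruits often resemble their recruiters. The cause may be *homophily*, meaning that the available acquaintances were already similar. It may also be *preferential recruitment*, meaning that the recruiter favored the similar ones. The first is a fact about the population, and the second is a bias in the survey.

Tomas and Gile (2011) pointed out that the two effects are hard to tell apart. Crawford et al. (2015) defined parameters $h$ and $p$ for them and proved that, outside degenerate cases, the observed data are compatible with several values of each. Their bounds use no probability model, and they remarked that stronger assumptions might narrow the bounds to a point. Later work models recruitment by weights, but estimates the weights from additional reports on the traits of each respondent's contacts (Beaudry and Gile, 2020; Reinoso et al., 2026). We know of no result on how many coupons are needed without such reports.

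A model can help because a recruiter who favors one kind of neighbor uses up that kind first. Bickel et al. (1992) exploited the order of discovery in this way for one large biased sample from one finite population. RDS instead supplies many short samples. Each comes from a different set of neighbors, whose composition is unknown. Its size is also unknown, because a reported degree counts neighbors who are already in the study.

In this paper we assume that recruiters take turns and use a common weight $\theta$. We prove that, for every known $\theta\ne1$, consistent estimation of $p$ on all networks requires coupons for more than half of a subject's potential recruits. We show that this is also sufficient when $c\ge48$ and $\theta$ avoids a finite set. On regular trees with independent neighborhoods and generic $\theta$, about $\sqrt{2d}$ coupons identify both $h$ and $p$. We then describe when a growing number of coupons restores consistency above the threshold.

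Two of our tools are borrowed. Studying the linear span of outcome probabilities to remove unobserved heterogeneity is the idea behind functional differencing (Bonhomme, 2012; Dobronyi et al., 2021). The main step in our sufficiency proof differentiates a polynomial along a vector field and applies Bézout's theorem, as in the zero estimates of transcendence theory (Brownawell and Masser, 1980; Philippon, 1986).

## 2 Preliminaries

### 2.1 Basic assumptions

The first assumption is the setting of Crawford et al. (2015), with a bound on degrees.

**Assumption 1.** The network is a simple undirected graph whose vertices carry a binary trait. Recruitment follows edges, and nobody enters the study twice. Seeds have at most $d$ neighbors, and other vertices have at most $d+1$.

A subject's *pool* is the set of their neighbors who have not yet entered the study. It has at most $d$ members.

**Assumption 2.** Subjects take turns in order of entry. Those in a fixed set of *decliners* recruit nobody. Every other subject recruits one neighbor at a time, until $c$ coupons are spent or the pool is empty. The study ends after the turn containing the $n$th recruitment.

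**Assumption 3.** Each recruit is drawn from the current pool with probability proportional to a weight. The weight is $\theta>0$ for a neighbor who shares the recruiter's trait, and $1$ otherwise.

These are the within-group weights of Tomas and Gile (2011), taken to be equal in the two groups. A *population* is a choice of graph, traits, seeds and decliners for which the study is certain to reach $n$ recruitments. Researchers observe who recruited whom and in what order, together with each subject's trait and exact degree. Subjects are labeled only by order of entry.

### 2.2 The structure of a turn

A turn with between $1$ and $c-1$ recruits exhausts the pool, and so reveals it. A turn with $c$ recruits is *full*.

Describe the pool at the start of a full turn by $(K,L)$, the numbers of neighbors with the same and the opposite trait. Put
$$N=K+L,\qquad W=\theta K+L,\qquad \epsilon=\theta-1 .$$
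The turn produces a *word* $(Y_1,\dots,Y_c)$, where $Y_t=1$ if the $t$th recruit shares the recruiter's trait and $Y_t=0$ otherwise. Define
$$i_t=Y_1+\dots+Y_t,\qquad s_t=t+\epsilon i_t,\qquad u_t=\frac{K-i_t}{N-t}.$$
After $t$ draws, $s_t$ is the weight removed and $u_t$ is the same-trait fraction of the remaining pool.

A prefix with $a\le K$ ones and $b\le L$ zeros has probability
$$\frac{\theta^a (K)_a (L)_b}{\prod_{t=0}^{a+b-1}(W-s_t)},\tag{1}$$
where $(x)_a=x(x-1)\cdots(x-a+1)$. Other prefixes have probability zero.

## 3 Definitions and inferential targets

### 3.1 Preferential recruitment

We use the parameter of Crawford et al. (2015).

**Definition 1 (Preferential recruitment).** Let $\bar Y$ be the fraction of recruitments in which the recruit shares the recruiter's trait. Let $\bar u$ be the average, over recruitments, of the same-trait fraction of the pool just before the draw. Then $p=\bar Y-\bar u$.

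Since $\bar Y$ is observed, estimating $p$ is equivalent to estimating $\bar u$, the similarity of the neighbors who were available.

**Definition 2 (Minimax error).** For known $\theta$, let
$$R_\theta(n,c,d)=\inf_{\hat p}\ \sup_{\text{populations}}\mathbb E|\hat p-p|.$$
For fixed $\Lambda>1$, define $R(n,c,d)$ in the same way, with $\theta$ unknown and the supremum also taken over $\theta\in[1/\Lambda,\Lambda]$.

### 3.2 Homophily

**Definition 3 (Homophily).** Consider the pairs consisting of a subject and another vertex that is either a subject or a neighbor of one, counting each pair once. The subgraph homophily $h$ is the correlation, over these pairs, between being adjacent and having equal traits.

This parameter also involves the neighbors of subjects who never recruit. On an unrestricted network the data say nothing about their traits. We therefore study $h$ only on trees with identically distributed neighborhoods.

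## 4 Identification

### 4.1 Arbitrary networks

Our lower bound holds for every preference, however weak.

**Proposition 1.** *Let $c\ge2$ and $\theta\ne1$. There is $\eta=\eta(c,\theta)>0$ such that $R_\theta(n,c,d)\ge\eta$ whenever $d\ge2c$ and $n\ge8d$.*

The proof gives two random networks, each with a single seed, whose data have exactly the same distribution but whose mean values of $p$ differ.

Call $\theta$ *nonresonant* if it is not a ratio of two integers in $\{1,\dots,2c-1\}$. This excludes finitely many values.

**Proposition 2.** *Let $\theta$ be nonresonant and $2\le c\le d\le2c-1$. Suppose that*
$$c\ge48\qquad\text{or}\qquad\binom{d-c+2}{2}\le \frac{c^2}{4}+1 .$$
*Then $R_\theta(n,c,d)\le C(c,\theta)\,n^{-1/2}$.*

*Suppose also that $c\ge4$ and that, with probability tending to one, at least a fixed multiple of $n$ full turns have $K,L\ge2$. Then $p$ can be estimated consistently without knowing $\theta$.*

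Thus, for $c\ge48$ and nonresonant $\theta$,
$$\lim_{n\to\infty}R_\theta(n,c,d)=0\quad\Longleftrightarrow\quad d\le2c-1 .$$
Some lower limit on $c$ is needed for this equivalence, as the common three-coupon design shows.

**Proposition 3.** *For all but finitely many $\theta$, $R_\theta(n,3,d)\to0$ if and only if $d\le4$.*

### 4.2 Trees

Without cycles, a subject's degree reveals the size of their pool. Consider a rooted tree in which every vertex has $d$ children. The numbers of children sharing their parent's trait are independent, with an unknown distribution $\pi$ on $\{0,\dots,d\}$ that is not a point mass at $0$ or $d$. The root is the only seed, and nobody declines. Put
$$\Sigma=\{\theta i+j:\ i,j\in\mathbb Z_{\ge0},\ i+j<c\}.$$

**Proposition 4.** *Let $2\le c\le d$, and let $\theta\ne1$ be known. On this tree, $\sqrt n\,h$ and $p$ converge in probability to constants.*

1. *If $d\le|\Sigma|$, the distribution of the data determines both constants.*
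2. *If $d>|\Sigma|$, it determines neither, at any $\pi$ with full support.*

*If $c\ge4$ and $\pi$ gives positive mass to $\{2,\dots,d-2\}$, the distribution of the data also determines $\theta$.*

For all but finitely many $\theta$ we have $|\Sigma|=c(c+1)/2$. Hidden ties among subjects therefore raise the number of coupons needed from about $\sqrt{2d}$ to about $d/2$. The tree threshold depends on the arithmetic of $\theta$: at $\theta=2$ it falls to $2c-1$. Proofs are in Appendix 1.

## 5 Estimation above the threshold

When $d\ge2c$, the error cannot vanish for fixed $c$, but it can if $c$ grows.

**Proposition 5.** *Fix $\Lambda>1$. Let $c\ge2$, $d\ge2c$ and $n\ge8d$, and put $\tau=(d/c)^4/n$. There are $\eta,C>0$, depending only on $\Lambda$, such that*
$$\eta e^{-C/\tau}-C\sqrt{c/d}\ \le\ R(n,c,d)\ \le\ C\big(\tau^{1/5}+c^{-1/4}\big).$$
*Along any sequence of such designs, $R(n,c,d)\to0$ if and only if $c\to\infty$ and $\tau\to0$.*

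The estimator first learns $\theta$ from a moment condition that holds for every pool. It then applies the estimated weight to short blocks of consecutive recruits. It does not use reported degrees, apart from the bound $d$.

## 6 Application: three-coupon studies

Take $c=3$ and $\theta=2$, and compare two distributions of pools.

| Distribution | Pools $(K,L)$ | Probabilities |
|---|---|---|
| First | $(3,1),\ (5,1)$ | $5/16,\ 11/16$ |
| Second | $(2,1),\ (4,1),\ (3,0)$ | $5/336,\ 15/16,\ 1/21$ |

Under both, the words $011$, $101$, $110$ and $111$ have probabilities $3/28$, $31/252$, $19/126$ and $13/21$. Yet the means of $u_0+u_1+u_2$ differ by $1/4032$. Appendix 2 places these pools in networks whose degree reports are identical. The gap is small: it rules out consistency, but not useful accuracy.

The Hartford study analyzed by Crawford et al. (2015) allowed three recruits per subject and had a maximum degree of 26. At $d=25$, Proposition 1 says that at least 13 coupons are needed for consistency. On a regular tree with generic $\theta$, seven would suffice.

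## 7 Discussion

A recruitment model can reduce the bounds of Crawford et al. (2015) to a point in large samples, but only when coupons are plentiful relative to degrees. Our lower bounds also hold in any model that contains ours, for example one with interleaved turns, individual preferences or misreported degrees.

The positive results are more fragile. They need a common weight and uninterrupted turns, and recruits must enter in the order in which they were chosen.

Some questions remain. On arbitrary networks we have not found the exact threshold for resonant $\theta$, or for $c<48$ other than $c=3$. Proposition 5 determines when the error vanishes, but its two bounds do not give matching rates.

## Appendix 1: Proofs

For a pool with $c\le K+L\le d$, let
$$\Phi(K,L)=\mathbb E\sum_{t=0}^{c-1}(Y_{t+1}-u_t).$$
A pool is *mixed* if $K,L\ge1$, and a word is mixed if it contains both letters. On unmixed pools $\Phi=0$, and mixed words have probability zero.

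There are at most $M=\lceil n/c\rceil$ full turns. Whether a turn will be full, and its pool, are determined before it begins. Sums of conditionally centered quantities over full turns are therefore martingales with at most $M$ increments.

**Lemma 1.** *Regard $\Phi$ and the word probabilities as functions on pools with $c\le K+L\le d$.*

*(a) If $\Phi$ is a linear combination of word probabilities, then $R_\theta=O(n^{-1/2})$.*

*(b) Let $2\le c<d$ and $n\ge8d$. If a signed measure $\mu\ne0$ on these pools annihilates every word probability, then*
$$R_\theta\ge \frac{|\sum\mu\Phi|}{20c\sum|\mu|}.$$

*Proof.* (a) There is a function $\psi$ of the word with mean $\Phi(K,L)$ for every pool. Estimate the contribution $\sum_t(Y_{t+1}-u_t)$ of each full turn by $\psi$. The contributions of other turns are known. The total error is a martingale with bounded increments, and it is divided by at least $n$.

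(b) Word probabilities sum to one, so $\mu$ has total mass zero. Its normalized positive and negative parts are two pool distributions with the same word distribution. Apply the construction of Appendix 2 to each. The data have the same law, while the means of $p$ differ by $2(m/n)|\sum\mu\Phi|/\sum|\mu|$, where $m/n\ge1/(20c)$. Any estimator has the same mean in both cases, so in one of them its mean absolute error is at least half this difference. ∎

### Proof of Proposition 1

Let $\gamma=\min(\theta,1/\theta)\in(0,1)$. Consider pools with $J$ neighbors of the favored kind and one of the other kind, for
$$J\in\mathcal J=\{c-1,\dots,2c-1\}.$$
Let $J=\infty$ denote a pool of $c$ favored neighbors only. All these pools have between $c$ and $2c$ members.

The lone neighbor survives $t$ draws with probability
$$S_t(J)=\prod_{i=0}^{t-1}\frac{J-i}{J-i+\gamma},$$
and we set $S_t(\infty)=1$. Word probabilities are linear combinations of $S_0,\dots,S_c$. Also
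$$\pm\Phi(J)=\frac1{J+1}+\sum_{t=1}^{c-1}\frac{S_t(J)}{J+1-t}-1+S_c(J),\tag{2}$$
where the sign is that of $\epsilon$. Values at $J=\infty$ agree with the limits of these rational functions.

Put $Q(J)=\prod_{i=0}^{c-1}(J-i+\gamma)$. Each $S_t$ has the form $P/Q$ with $P$ a polynomial of degree at most $c$. So does each term of (2) except the first, because $J+1-t$ divides the numerator of $S_t$ for $t\ge1$. Define
$$\mu(J)=\frac{Q(J)}{\prod_{J'\in\mathcal J\setminus\{J\}}(J-J')}\quad(J\in\mathcal J),\qquad\mu(\infty)=-1 .$$
By Lagrange interpolation, $\sum_{J\in\mathcal J}\mu(J)P(J)/Q(J)$ is the coefficient of $J^c$ in $P$. This is the value of $P/Q$ at infinity, so $\mu$ annihilates every such function.

It remains to treat the first term of (2). The function $Q(J)/(J+1)$ differs from $Q(-1)/(J+1)$ by a polynomial of degree $c-1$. Taking divided differences gives
$$\sum_{J\in\mathcal J}\frac{\mu(J)}{J+1}=\frac{(-1)^cQ(-1)}{\prod_{J\in\mathcal J}(J+1)}=\frac{\prod_{i=1}^c(i-\gamma)}{c(c+1)\cdots(2c)}>0 .$$
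Now apply Lemma 1(b), noting that $\mu$ depends only on $c$ and $\theta$. ∎

### Two facts about words

For $a,b\ge1$, let $Q_{ab}(W)$ be the product of $W-\theta i-j$ over $0\le i\le a$ and $0\le j\le b$, omitting $(i,j)=(a,b)$. It has degree $ab+a+b$.

If $\theta$ is nonresonant, the numbers $\theta i+j$ with $i+j\le2c-1$ are distinct. In particular, when $a+b\le c$, the polynomial $Q_{ab}$ has simple roots and does not vanish at any pool with $c\le K+L\le2c-1$.

**Lemma 2.** *Let $\theta$ be nonresonant, $a,b\ge1$ and $a+b\le c$. On pools with $c\le K+L\le 2c-1$, the probabilities of prefixes with $a$ ones and $b$ zeros span the functions*
$$(K)_a(L)_b\,P(W)/Q_{ab}(W),\qquad\deg P\le ab .$$

*Proof.* By (1), each prefix probability has this form. Pass from $0^b1^a$ to $1^a0^b$ by $ab$ adjacent swaps $01\to10$. Each swap increases one $i_t$ and leaves the others fixed. It therefore introduces a pole $s_t$ that no earlier prefix had. The resulting $ab+1$ rational functions of $W$ are linearly independent, so their numerators span the polynomials of degree at most $ab$. ∎

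Put $\delta_t=Y_t-Y_{t+1}$ and $\omega_t=2(W-s_{t-1})-\theta-1$. Note that $\omega_t>0$ whenever $\delta_t\ne0$. Below, ratios with numerator zero are read as zero.

**Lemma 3.** *For every $\theta$, every pool with $N\ge c$, and $1\le t\le t'-2\le c-3$,*
$$\mathbb E\,\delta_t\delta_{t'}=\epsilon^2\kappa_{tt'},\qquad \mathbb E\,(i_t-i_{t'})\delta_t\delta_{t'}=\epsilon(t'-t)\kappa_{tt'},$$
*where $\kappa_{tt'}=\mathbb E[\delta_t^2\delta_{t'}^2/(\omega_t\omega_{t'})]$.*

*Proof.* Let $\mathcal G_t$ record the word except for the order of letters $t$ and $t+1$. Swapping these letters changes only the factor $W-s_t$ in (1). Hence
$$\mathbb E[\delta_t(W-s_t)\mid\mathcal G_t]=0,\qquad\mathbb E[\delta_t\mid\mathcal G_t]=\epsilon\delta_t^2/\omega_t .$$
The variable $\delta_{t'}$ is $\mathcal G_t$-measurable, and $\delta_t,\omega_t$ are $\mathcal G_{t'}$-measurable. Applying the second identity at $t$ and then at $t'$ gives the first claim.

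Applying the first identity at $t$ and at $t'$ and subtracting gives $\mathbb E\,\delta_t\delta_{t'}(s_{t'}-s_t)=0$. Since $s_{t'}-s_t=t'-t+\epsilon(i_{t'}-i_t)$, the second claim follows for $\epsilon\ne0$. It extends to $\epsilon=0$ by continuity. ∎

### Proof of Proposition 2

We show that the probabilities of mixed words span *all* functions on mixed pools with $c\le K+L\le d$. Lemma 1(a) then applies, with $\psi=0$ on unmixed words.

Let $\mu$ be a signed measure on these pools that annihilates every mixed word probability. It then annihilates all the functions in Lemma 2. We must show that $\mu=0$.

**Step 1: the interior.** We find $a_0,b_0\ge1$ with $a_0+b_0\le c$ such that $\mu$ vanishes where $K\ge a_0$ and $L\ge b_0$.

If $\binom{d-c+2}2\le c^2/4+1$, take $a_0=\lfloor c/2\rfloor$ and $b_0=\lceil c/2\rceil$. The region contains at most $a_0b_0+1$ pools, with distinct values of $W$. A polynomial of degree $a_0b_0$ can isolate any one of them, so Lemma 2 gives the claim.

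Now let $c\ge48$. We may assume $d=2c-1$. Take $a_0=\lfloor(c-8)/2\rfloor$ and $b_0=\lceil(c-8)/2\rceil$, and put
$$D=a_0b_0-8,\qquad \mu'(K,L)=\mu(K,L)\frac{(K)_{a_0}(L)_{b_0}}{Q_{a_0b_0}(W)} .$$
For $0\le k\le8$ and $0\le j\le D$, the polynomial $W^jQ_{a_0+k,b_0}/Q_{a_0b_0}$ has degree $j+k(b_0+1)\le(a_0+k)b_0$. Lemma 2, applied to $(a_0+k,b_0)$, therefore gives
$$\sum_{K,L}\mu'(K,L)\,(K-a_0)_k\,W^j=0\qquad(k\le8,\ j\le D).\tag{3}$$

Consider
$$F(x,y)=\sum_{K\ge a_0,\,L\ge b_0}\mu'(K,L)\,x^{K-a_0}y^{L-b_0},$$
a polynomial of degree at most $r=c+7$. Introduce local coordinates at $(1,1)$ by $x=(1+z)e^{\theta s}$ and $y=e^s$. Equation (3) says that $F$ lies in the ideal $(z^9,s^{D+1})$ of $\mathbb C[[z,s]]$.

The operator $\partial=\partial/\partial s=\theta x\,\partial_x+y\,\partial_y$ does not increase degrees in $(x,y)$. So $F,\partial F,\dots,\partial^rF$ are polynomials of degree at most $r$, and all lie in
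$$I=(z^9,s^{D+1-r}).$$

Suppose $F\ne0$. Let $G$ be an irreducible factor of $F$ vanishing at $(1,1)$, with multiplicity $k\le r$. If $G$ divided $\partial G$, then by degrees it would be an eigenvector of $\partial$. Nonresonance would force it to be a monomial, which cannot vanish at $(1,1)$. So $G\nmid\partial G$. Since
$$\partial^kF\equiv k!\,(\partial G)^k\,F/G^k\pmod G,$$
$G$ does not divide $\partial^kF$. There are finitely many such factors, so a generic linear combination $F'$ of $\partial F,\dots,\partial^rF$ is divisible by none of them.

Any common factors of $F$ and $F'$ are then units at $(1,1)$ and may be discarded. Bézout's theorem states that the local intersection numbers of two coprime plane curves sum to at most the product of their degrees (Fulton, 1969, Chapter 5). Hence
$$(c+7)^2\ \ge\ \dim\mathbb C[[z,s]]/(F,F')\ \ge\ \dim\mathbb C[[z,s]]/I\ =\ 9(a_0b_0-c-14).$$
But $a_0b_0\ge((c-8)^2-1)/4$, so the right side exceeds the left by at least $(5c^2-236c-133)/4$. This is positive for $c\ge48$, a contradiction. Thus $F=0$, which proves the claim.

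**Step 2: the boundary.** Take $a=a_0-1,\dots,1$ in turn, with $b=c-a\ge b_0$. The functions of Lemma 2 are supported on $K\ge a$, $L\ge b$. Within this region, $\mu$ is already known to vanish when $K>a$. The remaining pools are those with $K=a$. They have distinct values of $W$, and their number is
$$d-c+1\le c\le ab+1 .$$
A polynomial of degree $ab$ isolates each, so $\mu$ vanishes on them. The same argument treats $L=b_0-1,\dots,1$. Hence $\mu=0$.

**Unknown $\theta$.** Let
$$\hat\theta=1+\frac{2\sum\delta_1\delta_3}{\sum(i_1-i_3)\delta_1\delta_3},$$
with sums over full turns. By Lemma 3, the two sums equal $\epsilon^2\sum\kappa_{13}$ and $2\epsilon\sum\kappa_{13}$, up to errors $O_P(\sqrt n)$. We have $\epsilon\ne0$, and $\kappa_{13}$ is bounded below on the finitely many pools with $K,L\ge2$. So $\hat\theta\to\theta$ in probability.

The matrix of mixed word probabilities, with rows indexed by mixed pools, is continuous in the weight and has full row rank at $\theta$. The minimum-norm solution $\psi$ is therefore continuous near $\theta$. Substituting $\hat\theta$ changes the estimate of $p$ by $o_P(1)$. ∎

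### Proof of Proposition 3

Proposition 2 covers $d\le4$. By Lemma 1(b) and linear duality, it suffices to show that $\Phi$ is not a combination of word probabilities on pools of sizes 3 to 5.

The unmixed pools force the coefficients of $000$ and $111$ to vanish. Form the $7\times7$ matrix of $\Phi$ and the six mixed word probabilities at the pools below. Its determinant is rational in $\theta$, so it is enough to show that it is nonzero at $\theta=3$. There:

| Pool | $(2,1)$ | $(3,1)$ | $(4,1)$ | $(1,2)$ | $(1,3)$ | $(1,4)$ | $(2,2)$ |
|---|---|---|---|---|---|---|---|
| $W$ | 7 | 10 | 13 | 5 | 6 | 7 | 8 |
| $\Phi$ | $\frac{17}{42}$ | $\frac{18}{35}$ | $\frac{191}{455}$ | $\frac{11}{30}$ | $\frac{13}{30}$ | $\frac{47}{105}$ | $\frac{263}{420}$ |

At this weight $Q_{21}$ has roots $0,1,3,4,6$, and $Q_{12}$ has roots $0,1,2,3,4$. These are simple, so the proof of Lemma 2 applies. Combinations of the six words correspond bijectively to the functions
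$$K(K-1)L\,\frac{P(W)}{Q_{21}(W)}+KL(L-1)\,\frac{P^*(W)}{Q_{12}(W)},$$
where $P$ and $P^*$ have degree at most two. The first term is zero when $K=1$, and the second when $L=1$.

Matching $\Phi$ at the first six pools has a unique solution, with
$$P(7),P(10),P(13)=102,\,1296,\,3438,\qquad P^*(5),P^*(6),P^*(7)=22,\,52,\,94 .$$
Then $P(8)=1184/3$ and $P^*(8)=148$. The value at $(2,2)$ is $333/420\ne263/420$, so the determinant is nonzero. ∎

### Proof of Proposition 4

**Limits.** The words are independent and identically distributed, and they carry all the information in the data. By the law of large numbers,
$$p\to\frac1c\sum_{t=0}^{c-1}\Big(\mathbb EY_{t+1}+\frac{\mathbb Ei_t-\mathbb EK}{d-t}\Big).$$

Code the traits as $\pm1$. The condition on $\pi$ gives $\rho=\max_t|\mathbb E(2Y_t-1)|<1$. Consider a path of length $k\ge2$ in the recruitment tree. Apart from at most two edges at its top, its edges come from distinct turns. So the product of its endpoint traits has mean at most $\rho^{k-2}$ in absolute value. Since degrees are bounded, the average trait of the subjects tends to zero in $L^2$.

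Among the pairs in Definition 3, the fraction $\bar Z$ with equal traits therefore tends to $1/2$. There are asymptotically $(d-\tfrac12)n^2$ pairs and $dn$ edges, and a fraction $f\to\mathbb EK/d$ of the edges join equal traits. Writing $\bar A$ for the fraction of pairs that are edges,
$$\sqrt n\,h=\sqrt{\frac{n\bar A}{1-\bar A}}\,\frac{f-\bar Z}{\sqrt{\bar Z(1-\bar Z)}}\ \to\ \sqrt{\frac{2d}{2d-1}}\Big(\frac{2\,\mathbb EK}d-1\Big).$$
Each limit is thus determined by the word distribution exactly when $\mathbb EK$ is.

**The span.** Now $L=d-K$ and $W=\epsilon K+d$. For $\sigma\in\Sigma$, put $x_\sigma=(\sigma-d)/\epsilon$. Define a function on $\{0,\dots,d\}$ by
$$e_\sigma(K)=\begin{cases}\mathbf 1\{K=x_\sigma\}&\text{if }x_\sigma\in\{0,\dots,d\},\\ 1/(K-x_\sigma)&\text{otherwise.}\end{cases}$$

View (1) as a rational function of $K$. Its numerator and denominator have equal degree. The roots $x_{s_t}$ of the denominator are distinct, because $s_t$ increases with $t$. The roots of the numerator are simple, and they are exactly the integers in $[0,d]$ outside $[a,d-b]$.

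If $x_{s_t}\notin\{0,\dots,d\}$, it is therefore a pole with nonzero residue. Otherwise it lies outside $[a,d-b]$, since the denominator is positive on that interval. The singularity is then removable with a nonzero value, while the true probability is zero. Accounting for both cases, the prefix probability is a constant plus a combination of the $e_{s_t}$, with every coefficient nonzero.

Each $\sigma\in\Sigma$ is the largest $s_t$ in the denominator of some prefix. By induction on $\sigma$, the word probabilities span exactly the same space as $1$ and the $e_\sigma$.

Suppose $k$ of the $x_\sigma$ lie in $\{0,\dots,d\}$, and let $Q$ be the monic polynomial whose roots are the others. The span consists of the functions that, on the remaining $d+1-k$ points, equal $P/Q$ for some $P$ with $\deg P\le|\Sigma|-k$. If $d\le|\Sigma|$, this includes every function, so $\mathbb EK$ is determined.

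If $d>|\Sigma|$, the function $K$ is not in the span. Otherwise the polynomial $KQ-P$, of degree $|\Sigma|-k+1\le d-k$, would have $d+1-k$ roots. Some signed measure therefore annihilates the span but not $K$. Adding a small multiple of it to a $\pi$ with full support changes $\mathbb EK$ and preserves the word distribution.

Finally, under the last condition of the proposition, Lemma 3 gives $\mathbb E\delta_1\delta_3>0$ and $\epsilon=2\,\mathbb E\delta_1\delta_3/\mathbb E(i_1-i_3)\delta_1\delta_3$. Any other weight consistent with the word distribution satisfies the same equation. ∎

### Proof of Proposition 5

Constants $C$ and $\eta$ depend only on $\Lambda$ and may change from line to line.

**Lower bound.** We may assume $d\ge4c$, since otherwise the bound is trivial for large $C$. Put $\beta(\theta)=(\theta-1/\theta)/2$. Let $\theta_2=\Lambda$, and choose $\theta_1\in(1,\Lambda)$ with $\beta(\theta_1)=\beta(\theta_2)/2$. Let $N_1=\lfloor d/2\rfloor$ and $N_2=2N_1$, so that $\beta(\theta_j)/N_j$ does not depend on $j$.

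In model $j$ the weight is $\theta_j$. Each test pool of Appendix 2 has $N_j$ members, each of whom independently shares the recruiter's trait with probability $1/(1+\theta_j)$.

Drop the subscript for the moment. Give each member an exponential clock whose rate is their weight. The clocks ring in the order of recruitment. A member whose clock rings at time $x$ has the same trait with log-odds $-\epsilon x$. Let $H$ be the cumulative hazard of a random member's clock. Then $H'\in[1,\Lambda]$, $|H''|\le\Lambda^2$ and $H'(0)=2\theta/(1+\theta)$. In terms of $y=H(x)$, the log-odds are $-\beta y+O(y^2)$.

The values $y$ are independent standard exponentials. Their order statistics can be written $y_t=\sum_{k<t}E_k/(N-k)$, with $E_0,E_1,\dots$ independent standard exponentials. Put $\Gamma_t=\sum_{k<t}E_k$. Given the $E_k$, the letters are independent, with log-odds
$$-\frac{\beta\Gamma_t}{N}+O\Big(\frac{c\Gamma_t+\Gamma_t^2}{d^2}\Big).$$
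The leading term is the same in both models.

Bernoulli laws whose log-odds differ by $\Delta$ have Kullback–Leibler divergence at most $\Delta^2/8$. Using the same $E_k$ in both models, the divergence between word distributions is at most $Cc^5/d^4$. For the data it is at most $Cmc^5/d^4\le C/\tau$.

During a turn $|u_t-K/N|\le c/N$, and $K/N$ has standard deviation at most $N^{-1/2}$. So in model $j$, $\bar u$ is within $C\sqrt{c/d}$ in $L^1$ of
$$1-\frac{cm}{n}\,\frac{\theta_j}{1+\theta_j}.$$
These two constants differ by at least $\eta$. The inequality $\int\min(dP_1,dP_2)\ge\frac12e^{-\mathrm{KL}(P_1,P_2)}$ (Tsybakov, 2009, Lemma 2.6) gives the lower bound.

**Upper bound.** We may assume $c\ge\max(16,8\Lambda)$ and $\tau\le1$, since $|p|\le1$.

*Variance of functions of a word.* Two pools of equal size whose same-trait counts differ by one can be coupled so that they draw equal letters until, after a single disagreement, they coincide. Suppose a function of the word changes by at most $B$ when one letter changes. The coupling bounds the increments of its Doob martingale by $2B$, so
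$$\text{its variance is at most }4B^2c.\tag{4}$$

*Two statistics.* Let $k=\lfloor c/16\rfloor$, $g_t=(1-|t-k|/k)_+$ and $g'_t=g_{t-2k}$. Define
$$X=\sum_{t,t'}g_tg'_{t'}(t'-t)\delta_t\delta_{t'},\qquad \tilde X=\sum_{t,t'}g_tg'_{t'}(i_t-i_{t'})\delta_t\delta_{t'} .$$
By Lemma 3, $\mathbb EX=\epsilon^2\kappa$ and $\mathbb E\tilde X=\epsilon\kappa$, where $\kappa=\sum g_tg'_{t'}(t'-t)\kappa_{tt'}$.

Summation by parts gives
$$\begin{aligned}\sum g_t\delta_t&=\sum(g_t-g_{t-1})Y_t,\\ \sum tg_t\delta_t&=\sum\{(g_t-g_{t-1})(t-1)+g_t\}Y_t,\\ \sum i_tg_t\delta_t&=\sum\{(g_t-g_{t-1})i_{t-1}+g_t\}Y_t .\end{aligned}$$
The first sum is bounded by $2$ and changes by at most $1/k$ per letter. The other two are bounded by $Ck$ and change by at most $C$ per letter. The same holds with $g'$ in place of $g$. Each of $X$ and $\tilde X$ is a difference of two products, each pairing a sum of the first kind with one of the others. By (4), both have variance at most $Cc$.

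*Size of the signal.* Let $\nu=\min(K,L)/N$ if $\min(K,L)\ge2$, and $\nu=0$ otherwise. Fix $t,t'$ with $g_tg'_{t'}>0$, and fix an ordered pair of neighbors of the minority kind, breaking a tie between kinds arbitrarily. Consider the event that these two are drawn at steps $t$ and $t'$, and that majority neighbors are drawn at steps $t+1$ and $t'+1$.

Only the first $N/4$ steps are involved. During them, a specified remaining neighbor is drawn with probability between $1/(\Lambda N)$ and $2\Lambda/N$. A majority neighbor is drawn with probability at least $1/(4\Lambda)$. The event therefore has probability at least
$$(\Lambda N)^{-2}(4\Lambda)^{-2}(1-4\Lambda/N)^{N/4}\ge\eta N^{-2}.$$
These events are disjoint for different pairs, so $\mathbb E\delta_t^2\delta_{t'}^2\ge\eta\nu^2$. Since $\omega_t\le2\Lambda d$ and $\sum g_tg'_{t'}(t'-t)=2k^3$, we obtain $\kappa\ge\eta c^3\nu^2/d^2$.

Summing over full turns, put $\kappa_+=\sum\kappa$ and $\bar\nu=M^{-1}\sum\nu$. By Cauchy–Schwarz,
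$$\kappa_+\ge\eta Mc^3\bar\nu^2/d^2.\tag{5}$$

*Estimating the weight.* Let $\lambda=\tau^{-1/10}\sqrt n$. If $\sum X\le(2\Lambda+1)\lambda$ or $\sum\tilde X=0$, set $\hat\theta=1$. Otherwise let $\hat\theta$ be the point of $[1/\Lambda,\Lambda]$ nearest to $1+\sum X/\sum\tilde X$.

By Chebyshev's inequality, outside an event of probability at most $C\tau^{1/5}$,
$$\Big|\sum X-\epsilon^2\kappa_+\Big|\le\lambda,\qquad\Big|\sum\tilde X-\epsilon\kappa_+\Big|\le\lambda .$$
Assume these inequalities hold. If $\sum X\le(2\Lambda+1)\lambda$, then $\epsilon^2\kappa_+\le C\lambda$. Otherwise $\epsilon^2\kappa_+>2\Lambda\lambda$, so $|\epsilon|\kappa_+>2\lambda$ and
$$|\hat\theta-\theta|\le\frac{2(1+\Lambda)\lambda}{|\epsilon|\kappa_+}.$$
In both cases $(\hat\theta-\theta)^2\kappa_+\le C\lambda$. Combining this with (5) and $Mc\ge n$ gives
$$\mathbb E\big[|\hat\theta-\theta|\,\bar\nu\big]\le C\tau^{1/5}.\tag{6}$$

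*Estimating $\bar u$.* Put $f_\theta(q)=q/\{q+\theta(1-q)\}$. If $q_t$ is the conditional probability that $Y_{t+1}=1$, then $u_t=f_\theta(q_t)$. Both $f_\theta$ and its inverse are $\Lambda$-Lipschitz.

Split each full turn into consecutive blocks with lengths in $[\ell,2\ell)$, where $\ell=\lfloor\sqrt c\rfloor$. Estimate every $u_t$ in a block by $f_{\hat\theta}(\hat q)$, where $\hat q$ is the block's average letter. In turns that are not full, use the known values.

At the start of the $j$th block from the end, the pool has at least $j\ell$ members. So $u_t$ stays within $2/j$ of its initial value during that block. The martingale variance bound then gives
$$\mathbb E|f_\theta(\hat q)-u_t|\le C(\ell^{-1/2}+1/j).$$
These errors sum to at most $Cc^{3/4}$ per turn.

Replacing $\theta$ by $\hat\theta$ adds at most $\Lambda^2|\hat\theta-\theta|\,\hat q(1-\hat q)$ per draw. Over a turn this is at most $\Lambda^2|\hat\theta-\theta|V$, where $V$ counts the recruits of the pool's minority kind. We have
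$$\mathbb EV\le2\Lambda c\min(K,L)/N\le2\Lambda(c\nu+1).$$
The first inequality follows draw by draw when $c\le N/2$, and from $V\le\min(K,L)$ otherwise. By (4), $\mathbb E(V-2\Lambda c\nu)_+\le C\sqrt c$. Summing over turns and using $Mc\le2n$,
$$\mathbb E|\hat p-p|\le Cc^{-1/4}+C\,\mathbb E\big[|\hat\theta-\theta|\,\bar\nu\big].$$
The upper bound follows from (6).

**The equivalence.** Sufficiency follows from the upper bound. If $c$ is constant along a subsequence, Proposition 1 with $\theta=\Lambda$ keeps $R$ away from zero. If $c\to\infty$ but $\tau$ stays away from zero along a subsequence, then $(d/c)^4=\tau n\to\infty$ there. The lower bound then keeps $R$ away from zero. ∎

## Appendix 2: Networks with prescribed pools

Let $2\le c<d$ and $n\ge8d$, and fix a distribution on pools with $c\le K+L\le d$. Put
$$m=\lfloor n/(2c+16)\rfloor,\qquad b=\max(m,d).$$
Then $m\ge1$ and $1/20\le cm/n\le1$. We build a random population with $m$ *test subjects* whose pools are independent draws from the given distribution.

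1. Form a rooted tree with $m+b$ leaves, all at the same depth, whose levels have sizes $\lceil(m+b)/2^k\rceil$. Each internal vertex has one or two children. There are fewer than $4(m+b)\le n-cm$ non-root vertices.
2. Add a path above the root so that there are exactly $n-cm$ non-root vertices. Make the top vertex the seed, and give all vertices so far the same trait.
3. Designate $m$ leaves as test subjects and the other $b$ as decliners.
4. Draw a pool $(K_v,L_v)$ for each test subject $v\in\{1,\dots,m\}$. Attach to $v$ new degree-one vertices, $K_v$ with the same trait and $L_v$ with the opposite trait.
5. Join $v$ to the decliners numbered $v+1,\dots,v+d-K_v-L_v$ modulo $b$. Each decliner receives at most $d$ such edges. Attach new degree-one vertices to each decliner until its degree is $d+1$.

The whole tree of steps 1 and 2 enters the study before any of its leaves takes a turn. Each of these recruitments comes from an unmixed pool and contributes zero to $p$. Their order is independent of the test pools, and its law does not depend on $\theta$.

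Each test subject then has exactly the pool drawn in step 4 and makes $c$ recruitments, bringing the total to $n$. Every test subject and decliner reports degree $d+1$, and every later recruit reports degree one. The data are therefore a fixed function of $m$ independent words and of independent randomness whose law depends only on $(n,c,d)$.
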